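# The worst-case cost of an update in the large-step analytic center method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-step analytic center method of Den Hertog, Roos, and Terlaky solves convex programs with $n$ constraints that satisfy a Relative Lipschitz Condition, with constant $M$, on the whole interior of the feasible region. With objective weight $n$ and a fixed updating factor, their analysis allows $O((1+M)^2n)$ exact Newton linesearches per update of the lower bound. It is shown here that, for all sufficiently large $M$ and with the number of variables unrestricted, the worst case is
$$\Theta\big(M^{5/4}n^{5/8}+M^{1/2}n\big).$$
The examples start exactly on the central path. In particular, the exponent of $M$ in the iteration bound of the method can be lowered from $2$ to $5/4$, and no further. The same arguments give the sharp exponent $5/8$ of the initial gap for Newton's method with exact linesearch on semi-strongly self-concordant functions, again in unrestricted dimension.

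**Key words.** convex programming, analytic center method, Newton method, Relative Lipschitz Condition, lower bound

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1. Introduction

Den Hertog, Roos, and Terlaky [3] gave a method of centers that makes large updates of a lower bound for the optimal value and then recenters by Newton linesearches. It finds an $\epsilon$-optimal solution in $O((1+M)^2n|\ln\epsilon|)$ linesearches if the updating factor $\theta$ is constant, and in $O((1+M)^2\sqrt n|\ln\epsilon|)$ if $\theta$ is of order $1/\sqrt n$. The authors point out that $\theta$ need not depend on $M$, and they suggest that the linesearches may make their bounds far too pessimistic.

The factor $(1+M)^2$ has survived in later analyses. Jarre [8] related the Relative Lipschitz Condition to the self-concordance of Nesterov and Nemirovskii [11], and Den Hertog [2] studied large-step methods in that setting. There one bounds the number of Newton steps needed to remove a gap $\Delta$ by $O(M^2\Delta)$. Dvurechensky and Nesterov [5] obtain the square root of this bound, up to a logarithm, but by a different, path-following scheme.

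Without constraints, the condition of [3] is the semi-strong self-concordance of Hanzely et al. [7]. They prove an $O(k^{-2})$ rate for a damped Newton method, with a constant that involves the size of a level set in local norms. Linesearch versions are treated in [6].

In this paper we determine the worst-case number of linesearches that follow one update. For $\theta$ bounded away from $1$, with $M$ and $M\theta\sqrt n$ above an absolute constant and no limit on the dimension, it is of exact order
$$(M\theta\sqrt n)^{5/4}+M^{1/2}\theta^2n. \tag{1}$$
The upper bound uses a feature of [3] that is lost in passing to self-concordance: the condition compares the Hessians at any two interior points, however distant. The same feature makes the lower bounds difficult, since an example must satisfy it globally. To our knowledge, neither bound has appeared before.

Several devices are borrowed. The steplength in Lemma 4.1 is, up to a constant, that of the cubic model in [7]. Changing the Hessians at the iterates so that prescribed directions become Newton directions is the technique of Jarre and Toint [9]; see also Mascarenhas [10]. Functions that release one coordinate per step are standard in oracle lower bounds, for example [1], and repeated constraints were used in [4]. Our second example lets the iterates creep along a curved boundary, as in Powell's example [12] for Karmarkar's algorithm. The main new ingredient is a sum over dyadic scales that keeps all coordinates except the current one as stiff as the condition permits.

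In §2 and §3 we fix notation and recall the algorithm. The lemmas are in §4, and (1) is proved in §5. One technical inequality is left to the Appendix.

## 2. Preliminaries

Consider the problem
$$\text{(CP)}\qquad \max\{f_0(y): f_i(y)\le0,\ 1\le i\le n\},\qquad y\in\mathbb R^m,$$
where $-f_0,f_1,\dots,f_n$ are convex and twice continuously differentiable. The set $\mathcal F'$ of strictly feasible points is assumed nonempty and bounded. Given a lower bound $z$ for the optimal value, put $f_i=z-f_0$ for $n<i\le 2n$ and
$$\phi(y,z)=-\sum_{i=1}^{2n}\ln(-f_i(y)).$$
This is the potential function of [3] with the weight $q=n$ used in its final bounds. Its minimizer is $y(z)$, its gradient is $g$, and its Hessian, positive definite as in [3], is $H=H_1+H_2$, where
$$H_1=\sum_i\frac{\nabla^2f_i(y)}{-f_i(y)},\qquad H_2=\sum_i\frac{\nabla f_i(y)\nabla f_i(y)^T}{f_i(y)^2}.$$
We write $\|h\|_H^2=h^THh$ and
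$$p=-H^{-1}g,\qquad \lambda=\|p\|_H,\qquad \Delta=\phi(y,z)-\phi(y(z),z).$$

The *Relative Lipschitz Condition* requires that
$$|v^T(\nabla^2f_i(y+h)-\nabla^2f_i(y))v|\le M\|h\|_H\,v^T\nabla^2f_i(y)v \tag{2}$$
for $1\le i\le2n$, all $v$, every bound $z$ in use, and all $y,y+h\in\mathcal F'$ with $f_0(y)>z$. We assume $M\ge1$. Our examples satisfy (2) even when the objective terms are deleted from $H$, so they satisfy it for every $z$.

For a displacement $h$ from $y$, put
$$a_i(h)=\frac{\nabla f_i(y)^Th}{-f_i(y)},\qquad b_i(h)=\int_0^1(1-t)\frac{h^T\nabla^2f_i(y+th)h}{-f_i(y)}\,dt\ge0 .$$
Then $\sum a_i=g^Th$, $\sum a_i^2=h^TH_2h$, and
$$\frac{f_i(y+h)}{f_i(y)}=1-a_i-b_i,\qquad \phi(y+h,z)-\phi(y,z)=-\sum_i\ln(1-a_i-b_i). \tag{3}$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. For numbers or symmetric matrices, $X\asymp Y$ means $cY\le X\le CY$. The Euclidean norm is $|\cdot|$. We use the cutoff
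$$\chi(v)=\max\{0,1-|v|^2\}^4,$$
which is $C^3$ with derivative bounds independent of the dimension.

## 3. The algorithm

Let $0<\theta<1$ and $\tau=1/(8(1+2M))$. The method of [3] starts from a pair $(y,z)$ with $\lambda\le\tau$. It repeats the following outer iteration until $f_0(y)-z$ is small.

1. Replace $z$ by $\bar z=z+\theta(f_0(y)-z)$.
2. While $\lambda>\tau$, replace $y$ by the minimizer of $\phi(\cdot,\bar z)$ on the ray $\{y+\alpha p:\alpha>0\}$.

Each linesearch is an *inner iteration*. Let $P(M,n,\theta)$ be the largest possible number of inner iterations in one outer iteration. The maximum is over all dimensions $m$, all problems satisfying (2), and all starting pairs with $\lambda\le\tau$.

If the initial lower bound is within $1/\epsilon$ of the optimal value, then $O(\theta^{-1}|\ln\epsilon|)$ outer iterations give an $\epsilon$-optimal solution [3, Theorem 5.1].

## 4. Preliminary lemmas

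The first three lemmas serve the upper bound, and the others serve the examples.

- Lemma 4.1 bounds the gain of a linesearch in terms of $\lambda$.
- Lemma 4.2 bounds $\Delta$ in terms of $\lambda$, far outside the region $\lambda\le\tau$.
- Lemma 4.3 bounds $\Delta$ after an update.
- Lemma 4.4 flattens a quadratic near one point and in one direction.
- Lemmas 4.5 and 4.6 estimate the derivatives of a function built on a path of $N$ steps.
- Lemma 4.7 shows that this function satisfies a global Lipschitz condition, even after its Hessians on the path are adjusted.

**LEMMA 4.1.** *If $\lambda>\tau$ and $\bar\lambda=\min\{1,\lambda\}$, then a linesearch lowers $\phi$ by at least $\bar\lambda^{3/2}/(120\sqrt M)$.*

*Proof.* Take $r=(\bar\lambda/M)^{1/2}/60$ and $h=rp/\lambda$. Since $\bar\lambda\ge1/(24M)$, we have $r\le\bar\lambda/12$. By (2),
$$\sum a_i^2\le r^2,\qquad \sum b_i\le \frac{r^2}2+\frac{Mr^3}6\le\frac14,$$
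so $|a_i+b_i|\le1/2$. These estimates also hold for each shorter step that stays in the domain of $\phi$. Thus no slack falls below half its value, and $y+h$ is in the domain.

Using $-\ln(1-t)\le t+t^2$ for $|t|\le1/2$ in (3), we get
$$\phi(y+h,z)-\phi(y,z)\le-\lambda r+3r^2+\tfrac14Mr^3\le-\tfrac12\lambda r.\qquad\square$$

**LEMMA 4.2.** *If $\lambda\le1/2$, then $\Delta\le\lambda^2(2+M\sqrt\Delta)$.*

*Proof.* Let $h=y(z)-y$, $r^2=h^TH_1h$ and $u(t)=\phi(y+th,z)$. Since $u'(1)=0$, we have $\Delta=\int_0^1tu''(t)\,dt$. Condition (2), applied at $y+th$ with displacement $-th$, gives
$$\nabla^2f_i(y)\le\big(1+Mt\sqrt{u''(t)}\big)\nabla^2f_i(y+th).$$
By the Cauchy–Schwarz inequality, $\int_0^12(1-t)t\sqrt{u''}\,dt\le\sqrt\Delta$. Jensen's inequality for the density $2(1-t)$ therefore yields
$$\sum_i b_i\ge r^2\int_0^1\frac{(1-t)\,dt}{1+Mt\sqrt{u''(t)}}\ge\frac{r^2}{2(1+M\sqrt\Delta)}. \tag{4}$$

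Put $\gamma_i=a_i(p)$, so that $\sum\gamma_i^2\le\lambda^2\le1/4$. The inequality $-\ln x\ge1-wx+\ln w$, with $w=1+\gamma_i$, gives
$$-\ln(1-a_i-b_i)\ge(1+\gamma_i)(a_i+b_i)-\gamma_i^2 .$$
Moreover,
$$\sum(1+\gamma_i)a_i=g^Th+p^TH_2h=-p^TH_1h\ge-\lambda r.$$
Hence (3) and (4) imply
$$\Delta\le\lambda^2+\lambda r-\frac{r^2}{4(1+M\sqrt\Delta)} .$$
Maximizing over $r$ proves the lemma. □

**LEMMA 4.3.** *Let $\theta'=\theta/(1-\theta)$. If $\lambda\le\tau$ before an update, then $\sqrt\Delta\le 1/(10M)+\theta'\sqrt n$ after it.*

*Proof.* Let $\delta$ be the gap before the update. Lemma 4.2 gives $\sqrt\delta\le M\tau^2+\sqrt2\tau\le1/(10M)$.

For $x$ in the domain of $\phi(\cdot,z)$, put $r_i=f_i(x)/f_i(y(z))$ and $l(x)=\ln r_{2n}$. By (3) at the point $y(z)$, we have $\sum(r_i-1)\le0$. Therefore
$$\phi(x,z)-\phi(y(z),z)\ge\sum_i(r_i-1-\ln r_i)\ge n\big(e^{l(x)}-1-l(x)\big).$$
Since $e^l-1-l\ge\min\{1,l^2\}/3$, it follows that $|l(y)|\le2\sqrt{\delta/n}$.

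Now take $x=y(\bar z)$ and $l=l(x)$. The new gap equals
$$\phi(y,z)-\phi(x,z)+n\ln\big(1+\theta'(1-e^{l(y)-l})\big),$$
which is at most
$$\delta+n\big(\theta'l-e^l+1+l\big)-n\theta'l(y).$$
The bracket is at most $(1+\theta')\ln(1+\theta')-\theta'\le\theta'^2/2$. So the new gap is at most $(\sqrt\delta+\theta'\sqrt n)^2$. □

**LEMMA 4.4.** *For each unit vector $d$ and $\rho>0$ there is a $C^3$ function $\beta=\beta_{d,\rho}$, supported in $\{|y|<\rho\}$, with*
$$\beta(0)=0,\quad\nabla\beta(0)=0,\quad\nabla^2\beta(0)=dd^T,\quad|\beta|\le\rho^2,\quad\|\beta'''\|\le C/\rho,$$
*such that, for $0<\sigma\le1/2$ and $|y|\le\rho$,*
$$I-(1-\sigma)\nabla^2\beta(y)\asymp(\sigma+|y|^2/\rho^2)\,dd^T+(I-dd^T).$$

*Proof.* By scaling we may take $\rho=1$. Let $\kappa(t)=t^2\chi(t)/2$. For $x=t^2\le1$,
$$1-\kappa''(t)=x(24-90x+112x^2-45x^3),$$
and the cubic lies between $0.4$ and $24$ on $[0,1]$. Write $y=td+v$ with $v\perp d$, and set $\beta(y)=a^2\kappa(t/a)\chi(2v)$ with $0<a\le1/2$.

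For $|y|\le1$, the $(d,d)$ entry of $I-\nabla^2\beta$ is
$$w=(1-\chi(2v))+\chi(2v)(1-\kappa''(t/a)).$$
Thus $\max\{|v|^2,0.4t^2\}\le w\le16|v|^2+24t^2/a^2$. The mixed block has norm at most $Ca|v|\le Ca\sqrt w$, and the remaining block is within $Ca^2$ of the identity. For a small absolute constant $a$ we obtain $I-\nabla^2\beta\asymp|y|^2dd^T+(I-dd^T)$. Multiply by $1-\sigma$ and add $\sigma I$. □

We now construct the main function. Let $N$ be a power of two, and let
$$0<\sigma\le\min\{1/8,N^{-1/5}\},\qquad L=\sigma^{-3/2}.$$
No constant in this section depends on $N$ or $\sigma$. In $\mathbb R^N$ put $y^k=e_1+\dots+e_k$ for $0\le k\le N$. Let $U_i$ be the closed ball of radius $1/8$ about $y^{i-1}$, for $1\le i\le N$. If $y\in U_i$, we call $i$ the *soft index* of $y$.

Fix a smooth function $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $\psi'^2\le C\psi$. Fix also a smooth function $\Gamma$ on $(0,\infty)$ that equals $x^{2/3}$ for $x\le1/4$ and is constant for $x\ge1/2$.

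For $j=1,2,4,\dots,N/2$, split $\{1,\dots,N\}$ into consecutive blocks of length $j$. Put $\omega_j=(j/N)^{1/5}$ and $\mu_j=N^{-3/5}j^{-9/5}$. Then
$$\sum_j\omega_j\le C,\qquad\omega_j\mu_j^{-1/3}=j^{4/5},\qquad j\omega_j\mu_j^{2/3}=N^{-3/5}\ge L^{-2}. \tag{5}$$

Let $\pi=(B,T)$ range over the ordered pairs of adjacent blocks of equal length $j$. For such a pair, write $\tilde y_l=y_l$ if $T$ precedes $B$, and $\tilde y_l=1-y_l$ otherwise. Define
$$t_\pi(y)=\frac1j\sum_{l\in T}\psi(\tilde y_l),\qquad x_\pi(y)=\mu_j+\frac{|\tilde y_B|^2}{j}+t_\pi(y)^2,\qquad S_\pi=j\omega_j\Gamma(x_\pi).$$
Along the path, $S_\pi$ makes the coordinates in $B$ stiff while $T$ separates them from the soft index. It is constant while the soft index is in $B$. Finally, with a small absolute constant $c_1$, let
$$Q(y)=\tfrac12|y|^2-(1-\sigma)\sum_{i=1}^N\beta_{e_i,1/8}(y-y^{i-1}),\qquad F=Q+c_1\sum_\pi S_\pi .$$

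We compare the Hessian of $F$ with a diagonal matrix. With $\bar x_\pi=\min\{1,x_\pi\}$, put
$$D_i(y)=\begin{cases}\sigma+|y-y^{i-1}|^2,&y\in U_i,\\[2pt] 1+\sum_{\pi:\,i\in B}\omega_j\bar x_\pi(y)^{-1/3},&y\notin U_i,\end{cases}\qquad\|v\|_y^2=\sum_iD_i(y)v_i^2 .$$

**LEMMA 4.5.** *For sufficiently small $c_1$ the following hold.*

(a) *$\nabla F(y^k)=y^k$ for $k\le N$, $\ \nabla^2F(y^k)e_{k+1}=\sigma e_{k+1}$ for $k<N$, and $|F(y)-\frac12|y|^2|\le CN$.*

(b) *$F''(y)[v,v]\asymp\|v\|_y^2$ and $|F'''(y)[h,v,v]|\le CL\|h\|_y\|v\|_y^2$.*

(c) *If $y\in U_i$, $\delta=|y-y^{i-1}|$ and $d=|l-i|\ge1$, then*
$$D_l(y)\ge c\min\{d^{4/5},\,N^{-1/5}d^{8/15}\delta^{-2/3}\}.$$

*Proof.* (a) Each $t_\pi$ is constant on the ball of radius $1/4$ about $y^k$. If its value there is $1$, then $S_\pi$ is constant on that ball. Otherwise $\tilde y^k_B=0$, and so $\nabla x_\pi(y^k)=0$. The value is $1$ whenever $k+1\in B$. Consequently
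$$\text{no }S_\pi\text{ depends on }y_i\text{ within distance }1/4\text{ of }y^{i-1}. \tag{6}$$
The first two claims follow. The third holds because there are at most $2N/j$ pairs of length $j$.

(b) Fix $\pi$, drop it from $S,x,t$, and put $\|v\|_\pi^2=\omega_j(\bar x^{-1/3}|v_B|^2+|v_T|^2)$. We claim that
$$\begin{gathered}\tfrac15\|v\|_\pi^2-C\omega_j|v_{B\cup T}|^2\le S''[v,v]\le C\|v\|_\pi^2,\\ |S'''[h,v,v]|\le CL\|h\|_\pi\|v\|_\pi^2 .\end{gathered} \tag{7}$$
This is clear for $x\ge1/2$. For $x<1/2$ put
$$\langle v\rangle^2=\frac{|v_B|^2}{jx}+\frac{|v_T|^2}{j\sqrt x}.$$
From $\psi'^2\le C\psi$ we have $|t'[v]|\le C\sqrt{t/j}\,|v_T|$. As $t\le\sqrt x$,
$$|t'[v]|\le C\sqrt x\langle v\rangle,\quad|t''[h,v]|\le C\sqrt x\langle h\rangle\langle v\rangle,\quad|t'''[h,v,v]|\le C\sqrt x\,|h_T|\langle v\rangle^2 .$$
Together with $|\tilde y_B|^2\le jx$, this gives
$$|x'[v]|\le Cx\langle v\rangle,\quad|x''[h,v]|\le Cx\langle h\rangle\langle v\rangle,\quad|x'''[h,v,v]|\le Cx(\langle h\rangle+|h_T|)\langle v\rangle^2 .$$
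Also $|\Gamma^{(l)}(x)|\le Cx^{2/3-l}$ for $l\le3$, and $j\omega_jx^{2/3}\langle v\rangle^2\le\|v\|_\pi^2$. The chain rule now yields
$$|S''[v,v]|\le C\|v\|_\pi^2,\qquad|S'''[h,v,v]|\le C(\langle h\rangle+|h_T|)\|v\|_\pi^2 .$$
By (5) and $x\ge\mu_j$, we have $\langle h\rangle\le L\|h\|_\pi$. Also $|h_T|\le\omega_j^{-1/2}\|h\|_\pi\le L\|h\|_\pi$.

This proves (7), except for the lower bound when $x<1/4$. In that case
$$S''[v,v]=\tfrac23j\omega_jx^{-1/3}\Big(x''[v,v]-\frac{x'[v]^2}{3x}\Big),$$
where
$$jx''[v,v]\ge2|v_B|^2-C\sqrt x|v_T|^2,\qquad jx'[v]^2\le5x|v_B|^2+Cx^{3/2}|v_T|^2 .$$
Hence $S''[v,v]\ge\frac29\omega_jx^{-1/3}|v_B|^2-C\omega_j|v_T|^2$, and (7) follows.

Let $v^\circ$ be $v$ with the coordinate of the soft index, if any, set to zero. By (6), we may replace $h,v$ by $h^\circ,v^\circ$ in the derivatives of each $S_\pi$. An index belongs to at most four pairs of each length, so (5) and Lemma 4.4 give
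$$\sum_\pi\omega_j|v^\circ_{B\cup T}|^2\le CQ''[v,v],\qquad\|v\|_y^2\asymp Q''[v,v]+\sum_\pi\|v^\circ\|_\pi^2 .$$
Since every $D_i\ge\sigma$, we also have $|Q'''[h,v,v]|\le C|h||v|^2\le CL\|h\|_y\|v\|_y^2$. Summing (7) proves (b) for small $c_1$.

(c) For $d=1$ use $D_l\ge1$. Otherwise choose a length $j$ with $d/4<j\le d/2$. Let $B$ be the block of length $j$ containing $l$, and let $T$ be its neighbor on the side of $i$. Then $T$ lies strictly between $l$ and $i$, so $t_\pi(y)=0$ and $x_\pi(y)\le\mu_j+\delta^2/j$. The term of this pair in $D_l(y)$ gives the bound, by (5). □

**LEMMA 4.6.** *For all $y,h\in\mathbb R^N$ and all $i$,*
$$D_i(y+h)\le C(1+L\|h\|_y)D_i(y). \tag{8}$$

The proof is a case analysis and is given in the Appendix.

**LEMMA 4.7.** *There is an absolute constant $c_2>0$ with the following property. Let $E_0,\dots,E_{N-1}$ be symmetric matrices with $|v^TE_kv|\le c_2\|v\|_{y^k}^2$. Then there is a $C^3$ function $G$ with positive definite Hessian such that:*

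- *$|G-F|\le1$, and $G$ has the value and gradient of $F$ at $y^0,\dots,y^N$;*
- *$\nabla^2G(y^k)=\nabla^2F(y^k)+E_k$ for $k<N$;*
- *for all $y,h,v$,*
$$|G''(y+h)[v,v]-G''(y)[v,v]|\le CL\,G''(y)[h,h]^{1/2}\,G''(y)[v,v]. \tag{9}$$

*Proof.* Let $D(y)=\operatorname{diag}(D_i(y))$ and
$$G(y)=F(y)+\frac12\sum_{k<N}(y-y^k)^TE_k(y-y^k)\,\chi\big(LD(y^k)^{1/2}(y-y^k)\big).$$
The $k$th term is supported where $\|y-y^k\|_{y^k}\le1/L$, and hence in $U_{k+1}$. So the supports are disjoint. On the $k$th support, (8) gives $D(y)\le CD(y^k)$. Thus $\|y-y^k\|_y\le C/L$, and (8) also gives $D(y^k)\le CD(y)$.

In the variable $LD(y^k)^{1/2}(y-y^k)$, the $k$th term is $L^{-2}\chi$ times a quadratic form of norm at most $c_2$. Its second and third derivatives are therefore bounded by $Cc_2\|v\|_y^2$ and $Cc_2L\|h\|_y\|v\|_y^2$. For small $c_2$, Lemma 4.5(b) holds for $G$ as well.

If $L\|h\|_y\le1$, then $D(y+th)\le CD(y)$ for $0\le t\le1$, and (9) follows by integrating $G'''$. If $L\|h\|_y>1$, then by (8) both terms on the left of (9) are at most $CL\|h\|_y\|v\|_y^2$. □

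## 5. Worst-case analysis

We first prove the upper bound and then give an example for each term of (1). Below, $M_0$ is a sufficiently large absolute constant.

**THEOREM 5.1.** *For $M\ge1$, $0<\theta<1$ and $\theta'=\theta/(1-\theta)$,*
$$P(M,n,\theta)\le C\big(1+(M\theta'\sqrt n)^{5/4}+M^{1/2}\theta'^2n\big).$$

*Proof.* Whenever $\lambda>\tau$, we have $\bar\lambda\ge c\min\{1,\Delta^{1/4}M^{-1/2}\}$. This is clear if $\lambda>1/2$. If $M^2\Delta\le1$, it follows from $\lambda\ge1/(24M)$. In the remaining case Lemma 4.2 gives $\Delta\le3\lambda^2M\sqrt\Delta$.

By Lemma 4.1, an inner iteration thus lowers $\Delta$ by at least $c\min\{M^{-1/2},M^{-5/4}\Delta^{3/8}\}$. So it lowers the increasing concave function $M^{1/2}\Delta+M^{5/4}\Delta^{5/8}$ by at least an absolute constant. Lemma 4.3 bounds the initial value of this function. □

**THEOREM 5.2.** *Let $M\ge1$, $0<\theta<1$ and $M\theta\sqrt n\ge M_0$. There is a problem satisfying (2), with a linear objective, for which an update at an exact center is followed by at least $c(M\theta\sqrt n)^{5/4}$ inner iterations.*

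*Proof.* Take the construction of §4 with $\sigma=c_0N^{-1/5}$, where $c_0$ is a small absolute constant and $N$ is large. Subtract a constant so that $F(0)=0$. By convexity and Lemma 4.5(a), $0\le F(y^k)\le k$. Let $R=KN/\theta^2$, where $K\ge12$ is a large absolute constant. We use
$$f_0(y)=w^Ty,\qquad f_1(y)=\dots=f_n(y)=G(y)+w^Ty-R,$$
where $G$ comes from Lemma 4.7. We will choose first $w$ and then the $E_k$.

For any such choice, $y^0=0$ is the exact center for $z=-R$. After the update, the constraint slack and objective slack at $y^k$ are
$$s_k=R-F(y^k)-w^Ty^k,\qquad t_k=(1-\theta)R+w^Ty^k .$$

*Choice of $w$.* Put $w_0=(1-\theta)/\theta$. If $w_1,\dots,w_k\in[w_0,2w_0]$, then
$$\tfrac12R\le s_k\le R,\qquad 1\le\frac{t_k}{(1-\theta)R}\le1+\frac2K,\qquad1-\frac5K\le\frac{s_k-t_k}{\theta R}\le1 .$$
So $t_k/(s_k-t_k)\in[w_0,2w_0]$. This ratio is a continuous function of $w_1,\dots,w_k$ alone. By the intermediate value theorem we can choose $w_1,\dots,w_N$ successively in $[w_0,2w_0]$ so that $w_k=t_k/(s_k-t_k)$. The same identity holds for $k=0$.

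The gradient of $\phi(\cdot,\bar z)$ at $y^k$ is then
$$g=\frac n{s_k}\Big(y^k-\frac w{w_k}\Big). \tag{10}$$
The vector in parentheses has all entries in $[-2,2]$. Its $k$th entry is zero if $k\ge1$, and its $(k+1)$th entry is at most $-1/2$ if $k<N$.

*Choice of $E_k$.* At $y^k$ we have $(s_k/n)H=\nabla^2F(y^k)+E_k+W_k$, where
$$W_k=\frac{(y^k+w)(y^k+w)^T}{s_k}+\frac{s_kww^T}{t_k^2}.$$
The entries of $W_k$ lie between $0$ and $12/(KN)\le1/N$. Write $e=e_{k+1}$ and $u=g/g_{k+1}-e$, so that $u_{k+1}=0$ and $|u_l|\le4$. Set
$$E_k=-W_k+\sigma(ue^T+eu^T).$$
We have $D_{k+1}(y^k)=\sigma$, and Lemma 4.5(c) gives $\sum_{l\ne k+1}1/D_l(y^k)\le CN^{1/5}$. By the Cauchy–Schwarz inequality,
$$|v^TE_kv|\le C\Big(\frac1{\sigma N}+(\sigma N^{1/5})^{1/2}\Big)\|v\|_{y^k}^2 .$$
So Lemma 4.7 applies if $c_0$ is small and $N$ is large.

*The Lipschitz constant.* Since $G(y)\ge\frac12|y|^2-CN$, the feasible region is bounded. On it, $-f_1\le R+\frac12|w|^2+CN\le2R$ when $K$ is large. Hence $H\ge(n/2R)\nabla^2G$. By (9), condition (2) holds provided $M\ge C_1L\sqrt{R/n}$, for an absolute constant $C_1\ge1$.

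Now $L\sqrt{R/n}\asymp N^{4/5}/(\theta\sqrt n)$. We take the largest power of two $N$ that meets this requirement. Then $N\asymp(M\theta\sqrt n)^{5/4}$, which is large because $M_0$ is.

*The iterates.* By Lemma 4.5(a) and the choice of $E_k$,
$$He=\frac{n\sigma}{s_k}\,\frac g{g_{k+1}} .$$
Thus the Newton direction at $y^k$ is a positive multiple of $e_{k+1}$. By (10) with $k+1$ in place of $k$, the derivative of $\phi$ in this direction vanishes at $y^{k+1}$. So the linesearch ends there. Finally,
$$\lambda^2=\frac{s_kg_{k+1}^2}{n\sigma}\ge\frac n{4R\sigma}>\frac1{M^2}>\tau^2$$
at $y^k$ for each $k<N$. Hence at least $N$ inner iterations are made. □

This example accounts for (1) when $\theta\sqrt n\le M$. The next one covers the other range.

**THEOREM 5.3.** *Let $0<\theta<1$ and $M_0\le M\le\theta\sqrt n$. There is a problem satisfying (2), with a linear objective, for which an update at an exact center is followed by at least $cM^{1/2}\theta^2n$ inner iterations.*

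*Proof.* The notation in this proof is independent of the construction of $F$. Put $\Lambda=\theta^2n/1000$ and $\sigma=C_2M^{-1/2}$, where the absolute constant $C_2$ is fixed at the end. We write $o(1)$ for quantities that tend to zero as $\sigma\to0$ and $\Lambda\to\infty$, uniformly in the other data. They are as small as needed when $M_0$ is large.

*The problem.* The variables are $y=(\xi,\eta,u)$, where $\xi,\eta$ are scalars and $u=(u_0,u_1,\dots)$ has one coordinate for each step constructed below. Let $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1-1$ and $Z=1000/(\theta(1-\theta))$. We maximize $\xi$ subject to
$$\begin{aligned}s(y)&:=1+\eta-\xi^2\ge0&&\text{(once)},\\ w(y)&:=n_1-\eta-G(y)\ge0&&(n_1\text{ times}),\\ \xi&\le n_2Z/n&&(n_2\text{ times}).\end{aligned}$$
At every iterate, $G$ will have the value and gradient of $\frac12|y|^2$, and a Hessian $S$ that we prescribe. We first generate the iterates from these data, performing the linesearches with $G=\frac12|y|^2$. Afterward we construct $G$.

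The origin is the exact center for $z=-Z$. After the update, $\phi=A(\xi)-\ln s-n_1\ln w$, where
$$A(\xi)=-n\ln(\xi+1000/\theta)-n_2\ln(n_2Z/n-\xi).$$
Put $b=-A'$. Then $b(0)=\Lambda$, and on $[0,3]$ we have $0\le A''\le0.013\Lambda$ and $0.96\Lambda\le b\le\Lambda$. We track the quantities
$$\zeta=\Lambda^2s,\qquad\nu=|u|^2/\sigma .$$

*The first step.* Let $e_0$ be the unit vector of the coordinate $u_0$. At the origin prescribe $S=I-\sqrt\sigma(e_\xi e_0^T+e_0e_\xi^T)$. Then $p$ is a positive multiple of $e_\xi+\sqrt\sigma e_0$, and $\lambda^2=\Lambda^2/(A''(0)+3-\sigma)>1$. The linesearch ends where $2\xi/s=b+O(1)$. There $\xi=1-o(1)$, $\nu=1-o(1)$ and $\Lambda\le\zeta\le3\Lambda$.

*The Newton equations.* Let $K\ge100$ be an absolute constant, fixed below. Call a point *regular* if
$$0.9\le\xi\le2,\qquad1\le\zeta\le3\Lambda,\qquad\tfrac15\le\nu\le21K^2 .$$
At such a point we will take $S=I$ or $S=I-(1-\sigma)dd^T$, with $d$ a unit vector in the $u$-space. Put $a=n_1/w=1+o(1)$, $\gamma=\nabla s^Tp/s$ and $\mu=1-\nabla w^Tp/w$. The equation $Hp=-g$ reads
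$$\begin{aligned}Sp_u&=-\mu u,\\ (\gamma-1)/s&=-a\big(p_\eta+\mu(1+\eta)\big),\\ (A''+2/s+a)p_\xi&=b+2\xi(\gamma-1)/s-a\mu\xi .\end{aligned}$$
We have $\nabla w^TS^{-1}\nabla w\le C+\nu$. Estimating the three parts of $g$ separately gives
$$\lambda\le b\sqrt{s/2}+1+\big(a(C+\nu)\big)^{1/2}\le2\sqrt\Lambda .$$
Since $H\ge aS$, it follows that $p_\eta=O(\sqrt\Lambda)$ and $\mu=1+o(1)$. The last two Newton equations now yield
$$\gamma=1+o(1),\qquad0.4\Lambda s\le p_\xi\le0.6\Lambda s,\qquad 0<p_\eta=s\gamma+2\xi p_\xi\le5p_\xi .$$
In particular $\lambda\ge|\gamma|>\tau$ at every regular point.

Along the ray, $s(y+\alpha p)=s\,r(\alpha)$, where
$$r(\alpha)=1+\gamma\alpha-v\alpha^2,\qquad v=p_\xi^2/s\in[0.16\zeta,0.36\zeta].$$
Feasibility forces $\alpha\le C\zeta^{-1/2}$, so $\xi$ advances by at most $C\sqrt\zeta/\Lambda=o(1)$. As long as $u+\alpha p_u$ is bounded, the derivative of $\phi$ along the ray is
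$$-(1+o(1))\,bp_\xi+\frac{2v\alpha-\gamma}{r(\alpha)}+(1+o(1))(u+\alpha p_u)^Tp_u, \tag{11}$$
with $0.38\zeta\le bp_\xi\le0.6\zeta$. A superscript $+$ will mark values after a step.

*Long steps.* If $\zeta\ge K$, prescribe $S=I$. Then $p_u=-\mu u$, and the last term of (11) is $o(1)$. At the minimizer, $(2v\alpha-\gamma)/r$ lies in $[\zeta/3,\zeta]$. Thus $r\le C\zeta^{-1/2}\le1/2$ for large $K$, which in turn gives $v\alpha^2\ge1/2$. Hence
$$\zeta^{-1/2}\le\alpha\le C_3\zeta^{-1/2},\qquad0.1\sqrt\zeta\le\zeta^+\le C_3\sqrt\zeta, \tag{12}$$
where $C_3$ does not depend on $K$. Fix $K$ large enough for this and with $K\ge64C_3^2$.

A long step then divides $\zeta$ by at least $4$ and leaves $\zeta^+\ge1$. In a run of consecutive long steps, $\sum\alpha\le2C_3K^{-1/2}\le1/4$. During the run, $u$ is multiplied by factors $1-\alpha\mu\in(0,1)$ whose product is at least $1/2$.

*Short steps.* If $\zeta<K$, let $e$ be a coordinate vector of the $u$-space not used before. Put $\hat u=u/|u|$ and $d=(e-\hat u)/\sqrt2$, and prescribe $S=I-(1-\sigma)dd^T$. Then
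$$p_u=\frac{|u|}{2\sigma}\big(e-\hat u+o(1)\big).$$
Let $\kappa=1+bp_\xi\in[1,K]$. For bounded $\alpha/\sigma$, expression (11) equals $-\kappa+\frac\nu2(\alpha/\sigma-1)+o(1)$. By convexity the minimizer is $\alpha=\sigma(1+2\kappa/\nu+o(1))$. Therefore
$$u^+=|u|\Big(\big(\tfrac12-\tfrac\kappa\nu\big)\hat u+\big(\tfrac12+\tfrac\kappa\nu\big)e+o(1)\Big),\qquad\nu^+=\frac\nu2+\frac{2\kappa^2}\nu+o(1)\in[1,21K^2].$$
In addition,
$$e^Tu^+\ge\sqrt\sigma/5,\qquad\zeta\le\zeta^+\le(1+C\sigma)\zeta,\qquad0\le\xi^+-\xi\le C\sigma/\Lambda .$$

*Counting the steps.* Each run of long steps begins with $\nu\ge0.9$. So the bounds on $\nu$ and $\zeta$ persist, and the iterates remain regular while $\xi\le2$.

The initial run of long steps advances $\xi$ by $O(\Lambda^{-1/2})$. Every later long step starts with $\zeta\le2K$ and ends with $\zeta\le K/2$. It advances $\xi$ by $O(1/\Lambda)$, and at least $c/\sigma$ short steps precede the next long step. After $k$ steps we thus have
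$$\xi\le1+o(1)+C(1+\sigma k)/\Lambda .$$
This gives regular iterates $y^1,\dots,y^J$ with $J=\lfloor c\Lambda/\sigma\rfloor$.

*Construction of $G$.* Suppose that a short step starts at $y^k$. We claim that $|y^l-y^k|\ge c\sqrt\sigma$ for every $l\ne k$. This is clear for $l=0$. If a short step occurs between the two iterates, take the last such step, with new coordinate vector $e$. The later iterate has $e$-component at least $\sqrt\sigma/10$, and the earlier one has $e$-component zero.

Otherwise $l<k$ and only long steps intervene. The last of them has $\zeta^+<K$, so $\alpha\ge1/(10K)$ by (12). Then $|u^l|-|u^k|\ge c\sqrt\sigma$, which proves the claim.

For $\rho=c\sqrt\sigma$ with $c$ small, the perturbations in
$$G(y)=\tfrac12|y|^2-\sqrt\sigma\,\xi u_0\chi(2y)-(1-\sigma)\sum_{k\text{ short}}\beta_{d_k,\rho}(y-y^k)$$
therefore have disjoint supports, each containing just one iterate. So $G$ has the prescribed value, gradient and Hessian at all iterates. By Lemma 4.4, and because the first perturbation has derivatives of size $O(\sqrt\sigma)$,
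$$\nabla^2G\ge c\sigma I,\qquad\|G'''\|\le C\sigma^{-1/2},\qquad|G(y)-\tfrac12|y|^2|\le1 .$$
Thus the feasible region is bounded, $w\le2n_1$, and $H\ge\frac12\nabla^2G$. Condition (2) holds with constant $C\sigma^{-1/2}\sigma^{-3/2}$, which is at most $M$ if $C_2$ is large. The other functions have constant Hessians.

The true potential is convex, has the prescribed Newton direction at $y^k$, and has zero derivative in that direction at $y^{k+1}$. The algorithm therefore visits $y^1,\dots,y^J$, and $J\ge cM^{1/2}\theta^2n$. □

If $\theta\sqrt n\le M$, then $M^{1/2}\theta^2n\le(M\theta\sqrt n)^{5/4}$; otherwise the reverse inequality holds. The three theorems together show that
$$P(M,n,\theta)=\Theta\big((M\theta\sqrt n)^{5/4}+M^{1/2}\theta^2n\big)$$
whenever $\min\{M,M\theta\sqrt n\}\ge M_0$ and $\theta\le\theta_0<1$, with constants depending only on $\theta_0$. For the two updating schemes of [3] and large $M$, this reads as follows.

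- If $\theta$ is a fixed multiple of $1/\sqrt n$ and at most $\theta_0$, an update costs $\Theta(M^{5/4})$ linesearches in the worst case. The whole algorithm needs $O(M^{5/4}\sqrt n|\ln\epsilon|)$.
- If $\theta$ is fixed, an update costs $\Theta(M^{5/4}n^{5/8}+M^{1/2}n)$ linesearches in the worst case. The whole algorithm needs $O((M^{5/4}n^{5/8}+M^{1/2}n)|\ln\epsilon|)$.

There is also an unconstrained version. A $C^2$ function $f$ on $\mathbb R^m$ with positive definite Hessian is *semi-strongly self-concordant* with constant $M$ if it satisfies (2) for all $y,h$, with $H=\nabla^2f(y)$; see [7].

**COROLLARY 5.4.** *Consider such functions, in any dimension, that have a minimizer, and starting points with $M^2(f(y^0)-\min f)\le A$. As $A\to\infty$, Newton's method with exact linesearch needs $\Theta(A^{5/8})$ iterations in the worst case to reach $\lambda\le1/M$.*

*Proof.* For the upper bound, scale $f$ so that $M=1$, and let $\lambda>1$. A step of $H$-length $r=\sqrt\lambda$ along $p$ gains at least $\lambda r-r^2/2-r^3/6\ge\lambda^{3/2}/3$. The argument for (4), applied to $f$, gives
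$$\Delta\le\max_r\Big(\lambda r-\frac{r^2}{2(1+\sqrt\Delta)}\Big)=\tfrac12\lambda^2(1+\sqrt\Delta).$$
Hence $\Delta\le\lambda^4$, and each iteration lowers $\Delta^{5/8}$ by at least $5/24$.

For the lower bound, take $f(y)=G(y)-\sum_iy_i$. Choose $E_k$ as in Theorem 5.2, with $W_k=0$ and $g=y^k-y^N$. The iterates are again $y^0,\dots,y^N$, and $\lambda^2=1/\sigma$ for $k<N$. The minimizer is $y^N$, the initial gap is at most $N$, and $M=CL$ is a valid constant. So $M^2\Delta\le CN^{8/5}$. □

*Remark 1.* Multiplying $f_0$ by a positive constant does not change the iterates, so the examples can be normalized to $f_0(y^0)-z^0=1$. The slow outer iteration is then carried out for every sufficiently small $\epsilon$, independently of $M$. Hence the exponent $5/4$ cannot be lowered in either total bound above. We do not claim that the worst case can recur in every outer iteration, nor that it occurs in a fixed dimension.

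*Remark 2.* For $\theta=1/(2M\sqrt n)$, Theorem 5.1 gives a total of $O(M\sqrt n|\ln\epsilon|)$ iterations, the familiar short-step bound. Remark 3 of [3] notes that $\theta$ may be chosen independently of $M$. For fixed $n$ and small fixed $\epsilon$, Theorem 5.2 shows the price of any such choice: the worst case grows like $M^{5/4}$, whereas the short-step choice needs only $O(M)$.

*Remark 3.* Lemma 4.2 applies (2) to distant points, as its statement in [3] allows. Theorem 5.1 is not claimed for variants of the condition that restrict $\|h\|_H$. Theorems 5.2 and 5.3 hold for those variants as well.

## Appendix: Proof of inequality (8)

Put $y'=y+h$ and $r=\|h\|_y$. Since every $D_l\ge\sigma$,
$$|h|\le\sigma Lr. \tag{13}$$

**Case 1: $y\in U_i$.** Let $\delta=|y-y^{i-1}|$, so that $D_i(y)=\sigma+\delta^2$.

Suppose first that $|h|\le1/8$. Then $y'$ is within $1/4$ of $y^{i-1}$, so $\bar x_\pi(y')=1$ whenever $i\in B$. Whether or not $y'\in U_i$, it follows that
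$$D_i(y')\le C(\sigma+|y'-y^{i-1}|^2)\le C(\sigma+\delta^2+|h|).$$
Now (13) gives (8).

Suppose next that $|h|>1/8$. By (13), $LrD_i(y)\ge1/8$. If no pair with $i\in B$ has $x_\pi(y')<1/2$, then $D_i(y')\le C$ and we are done. Otherwise take such a pair with the greatest length $j$. By (5), $D_i(y')\le Cj^{4/5}$.

All $l\in T$ have $\tilde y_l\ge7/8$. Since $t_\pi(y')<3/4$, more than $j/4$ of them have $\tilde y'_l<3/4$, and hence $|h_l|\ge1/8$. As $T$ lies on one side of $i$, at least $j/8$ of these indices satisfy $|l-i|\ge j/8$. Lemma 4.5(c) gives
$$r\ge c\min\{j^{9/10},\,N^{-1/10}j^{23/30}\delta^{-1/3}\}.$$
If the first term is the minimum, then $LrD_i(y)\ge c\sigma^{-1/2}j^{9/10}\ge cj^{4/5}$. If the second is, we use $\sigma+\delta^2\ge\sigma^{5/6}\delta^{1/3}$ and $\sigma\le N^{-1/5}$ to get
$$LrD_i(y)\ge c\sigma^{-2/3}N^{-1/10}j^{23/30}\ge cN^{1/30}j^{23/30}\ge cj^{4/5}.$$
This proves (8) in Case 1.

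**Case 2: $y\notin U_i$.** Wherever $y'$ lies, $D_i(y')\le1+\sum_{\pi:\,i\in B}\omega_j\bar x_\pi(y')^{-1/3}$. So it is enough to show, for each pair $\pi$, that
$$\big(\bar x_\pi(y)/\bar x_\pi(y')\big)^{1/3}\le C(1+Lr).$$
Put $X=\bar x_\pi(y)$. We may assume $x_\pi(y')\le X/100$, and then $\mu_j\le X/100$. It suffices to prove
$$(X/\mu_j)^{1/3}\le CLr. \tag{14}$$
By (5), this follows from
$$r^2\ge cj\omega_jX^{2/3}. \tag{15}$$
We distinguish three situations.

(i) *$t_\pi(y)^2<X/3$.* Then $|\tilde y_B|^2\ge jX/2$, while $|\tilde y'_B|^2\le jX/100$. So $|h_B|^2\ge cjX$. Since $t_\pi(y)<1$, the block $B$ does not contain a soft index of $y$. Hence $r^2\ge\omega_jX^{-1/3}|h_B|^2$, which gives (15).

(ii) *$t_\pi(y)^2\ge X/3$, and $y$ has no soft index.* Then $t_\pi(y')\le t_\pi(y)/5$. Because $\psi'^2\le C\psi$, the function $\sqrt{t_\pi}$ has Lipschitz constant $C/\sqrt j$. Thus
$$r^2\ge|h|^2\ge cj\,t_\pi(y)\ge cj\sqrt X .$$
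As $X\le1$ and $\omega_j\le1$, this gives (15).

(iii) *$t_\pi(y)^2\ge X/3$, and $y$ has a soft index.* Now $k=jt_\pi(y)$ is a positive integer, namely the number of $l\in T$ with $\tilde y_l\ge7/8$. Again $t_\pi(y')\le t_\pi(y)/5$. So at least $4k/5$ of these indices have $\tilde y'_l<3/4$, and hence $|h_l|\ge1/8$.

If $k\ge2$, at least $k/4$ of them differ from the soft index. Then $r^2\ge k/256\ge cj\sqrt X$, and (15) holds. If $k=1$, then $X\le3/j^2$ and $|h|\ge1/8$. By (13),
$$(X/\mu_j)^{1/3}\le2N^{1/5}j^{3/5-2/3}\le2/\sigma\le16Lr,$$
which is (14). This completes the proof of (8). □

## References

[1] Y. ARJEVANI, O. SHAMIR, AND R. SHIFF (2019), *Oracle complexity of second-order methods for smooth convex optimization*, Math. Programming, 178, pp. 327–360.

[2] D. DEN HERTOG (1994), *Interior Point Approach to Linear, Quadratic and Convex Programming*, Kluwer, Dordrecht.

[3] D. DEN HERTOG, C. ROOS, AND T. TERLAKY (1992), *A large-step analytic center method for a class of smooth convex programming problems*, SIAM J. Optimization, 2, pp. 55–70.

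[4] A. DEZA, E. NEMATOLLAHI, AND T. TERLAKY (2008), *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Programming, 113, pp. 1–14.

[5] P. DVURECHENSKY AND YU. NESTEROV (2024), *Improved global performance guarantees of second-order methods in convex minimization*, arXiv:2408.11022.

[6] S. HANZELY, F. ABDUKHAKIMOV, AND M. TAKÁČ (2024), *Newton method revisited: Global convergence rates up to $O(k^{-3})$ for stepsize schedules and linesearch procedures*, arXiv:2405.18926.

[7] S. HANZELY, D. KAMZOLOV, D. PASECHNYUK, A. GASNIKOV, P. RICHTÁRIK, AND M. TAKÁČ (2022), *A damped Newton method achieves global $O(1/k^2)$ and local quadratic convergence rate*, arXiv:2211.00140.

[8] F. JARRE (1992), *Interior-point methods for convex programming*, Appl. Math. Optim., 26, pp. 287–311.

[9] F. JARRE AND PH. L. TOINT (2016), *Simple examples for the failure of Newton's method with line search for strictly convex minimization*, Math. Programming, 158, pp. 23–34.

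[10] W. F. MASCARENHAS (2007), *On the divergence of line search methods*, Comput. Appl. Math., 26, pp. 129–169.

[11] YU. NESTEROV AND A. NEMIROVSKII (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

[12] M. J. D. POWELL (1993), *On the number of iterations of Karmarkar's algorithm for linear programming*, Math. Programming, 62, pp. 153–197.
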